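\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\qm}{q_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Sketch-Aggregated Federated LoRA\\ with Heterogeneous Client Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study SeFoRA (Xia et al.\ 2026), a federated low-rank adaptation method that aggregates the updates of clients with different ranks through linear sketches. We give a short, self-contained proof of its convergence theorem under the original assumptions. The proof treats each local step as a preconditioned gradient step on the product of the two adapters. It consists of one lemma about a single client, followed by an average over the clients. The resulting bound is, term by term, at most the original one. In particular, its dependence on the weight $\qm$ of the clients of maximal rank improves from $\qm^{-2}$ to $\qm^{-1}$.
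\end{abstract}

\section{Introduction}

Low-rank adaptation (LoRA) \citep{hu} fine-tunes a large model by learning an additive update $W=BA$, where the adapters $B$ and $A$ have a small inner dimension, called the rank. In federated learning \citep{mcmahan}, clients train on their own data and a federator combines the results. When the two are used together, clients with different resources may choose different ranks, and their adapters can then no longer be averaged.

The SeFoRA algorithm of \citet{xia} instead averages linear sketches of the changes in the products $BA$. Its main guarantee bounds the mean squared gradient of the LoRA objective by an optimization error plus errors due to sketching, rank truncation, and data heterogeneity. A proof of this guarantee has to deal with two challenges.

\paragraph{Challenge 1: Both adapters move}
Over $E$ local steps, the change in $BA$ contains the product of the two accumulated adapter changes. This product couples stochastic gradients drawn at different steps.

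\paragraph{Challenge 2: Clients start from different points}
Each client trains a truncated copy of the global adapters. Its progress must be related to the gradient at the untruncated ones.

\paragraph{Closely related work}
The only earlier proof of the guarantee that we know is the one in \citet{xia}. It expands a whole round in terms of time-averaged adapter gradients. Five auxiliary lemmas cover smoothness, the drift of the iterates, and the bias, product, and second moments of these averages. Young's inequality is then applied to six cross terms.

From that proof we keep the outer descent-and-telescoping argument and two observations on truncation, \eqref{eq:trunc} and \eqref{eq:cover} below. The view of factorized gradient descent as a positive semidefinite preconditioning of the product comes from \citet{arora}. Following the product step by step under bounded adapters appears in \citet{guo}. Drift bounds and polarization are standard tools for local SGD, see \citet{yu}. Appendix~\ref{app:related} gives more context.

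\paragraph{Our contributions}
We follow one client, one step at a time, and measure its progress against the fixed global gradient.
\begin{enumerate}
\item We prove the theorem of \citet{xia} for all step sizes, with its assumptions and constants, from a single lemma. Time-averaged gradients, their bias, products across steps, and the six-term splitting no longer occur. The ranks enter only in the final average over clients.
\item The same proof gives a smaller bound. Two error terms disappear, and $\qm^{-2}$ becomes $\qm^{-1}$.
\end{enumerate}

\section{Setup and Problem Formulation}

Write $[N]=\{1,\dots,N\}$. We identify a tuple $X=(X_1,\dots,X_L)$, which has one matrix per adapted layer, with the block-diagonal matrix having these blocks. Products and transposes thus act layer by layer. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the spectral norm. We freely use $\|XY\|\le\|X\|_2\|Y\|$, its transposed form, and $\|X\|_2\le\|X\|$.

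\paragraph{Learning Objective}
Let $W$ be the update added to the frozen pretrained weights. Client $i\in[N]$ has an empirical loss $\Loss_i(W)$, the mean of its per-sample losses, and $\Loss_i(W;\xi)$ denotes the mean over a mini-batch $\xi$. The global loss is $\Loss=\sum_i p_i\Loss_i$, where $p_i>0$ and $\sum_i p_i=1$. Its minimum is denoted by $\Loss^\star$.

\paragraph{Fine-tuning and LoRA}
The LoRA objective is $\Loss^{\mathrm{lora}}(B,A)=\Loss(BA)$. By the chain rule,
\begin{equation}\label{eq:chain}
\nabla_A\Loss^{\mathrm{lora}}(B,A)=B^\top\nabla\Loss(BA),\qquad
\nabla_B\Loss^{\mathrm{lora}}(B,A)=\nabla\Loss(BA)\,A^\top .
\end{equation}

\paragraph{Federated LoRA}
In layer $l$, client $i$ has rank $r_{i,l}$ and the federator has rank $r_l=\max_i r_{i,l}$. Put
\[
\qm=\min_{l\in[L]}\sum_{i:\,r_{i,l}=r_l}p_i\in(0,1].
\]
Training has $T$ rounds, each with $E$ local steps of size $\eta>0$, and we set $\gamma=\eta E$. Round $t$ begins with global adapters $(B^{(t)},A^{(t)})$, whose product is $W^{(t)}$. The quantity to be bounded is the average over rounds of
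\[
\Gamma_t=\big\|\nabla_A\Loss^{\mathrm{lora}}(B^{(t)},A^{(t)})\big\|^2+\big\|\nabla_B\Loss^{\mathrm{lora}}(B^{(t)},A^{(t)})\big\|^2 .
\]

\section{The Algorithm and Our Approach}

\subsection{SeFoRA}
We recall the algorithm of \citet{xia}.

\paragraph{Initialization}
The federator sets $B^{(0)}=0$ and draws $A^{(0)}$ with Gaussian entries.\footnote{Our proof does not use the law of $A^{(0)}$, so its value may be regarded as fixed. This is the natural reading of Assumption~\ref{as:bounded} at $t=0$.}

\paragraph{Client computation}
In each layer $l$, client $i$ takes the first $r_{i,l}$ columns of $B_l^{(t)}$ and the first $r_{i,l}$ rows of $A_l^{(t)}$. These form $(B_i^{(t,0)},A_i^{(t,0)})$. We write $W_i^{(t,e)}=B_i^{(t,e)}A_i^{(t,e)}$, and drop $i$ and $t$ when they are fixed. For $e=0,\dots,E-1$, the client draws a fresh mini-batch $\xi_e$ and sets
\begin{equation}\label{eq:sgd}
\Gh_e=\nabla\Loss_i(W_e;\xi_e),\qquad
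B_{e+1}=B_e-\eta\,\Gh_eA_e^\top,\qquad
A_{e+1}=A_e-\eta\,B_e^\top\Gh_e .
\end{equation}
It uploads linear sketches of $\delta_i^{(t)}=W_i^{(t,E)}-W_i^{(t,0)}$.

\paragraph{Federator aggregation}
By linearity, the federator can form the sketches $Y_l=V_l^{(t+1)}\Omega_l$ and $Z_l=\Psi_lV_l^{(t+1)}$ of
\[
V^{(t+1)}=W^{(t)}+\sum_i p_i\delta_i^{(t)} .
\]
Here $\Omega_l$ and $\Psi_l$ are Gaussian matrices with $r_l$ columns and more than $r_l+1$ rows, respectively. Following \citet{tropp}, the federator takes the orthonormal QR factor $\widehat B_l$ of $Y_l$ and computes $\widehat A_l=(\Psi_l\widehat B_l)^\dagger Z_l$. From an SVD $\widehat A_l=U_l\Sigma_lQ_l^\top$, with singular values in nonincreasing order, it obtains
\[
B_l^{(t+1)}=\widehat B_lU_l\Sigma_l^{1/2},\qquad A_l^{(t+1)}=\Sigma_l^{1/2}Q_l^\top .
\]
The sketching error is $\Err^{(t+1)}=W^{(t+1)}-V^{(t+1)}$.

Let $\sigma_{l,j}^{(t)}$ be the $j$-th singular value of $W_l^{(t)}$. The matrix $\widehat B_lU_l$ has orthonormal columns, so for $t\ge1$ truncating the adapters truncates an SVD of $W_l^{(t)}$. Hence
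\begin{equation}\label{eq:trunc}
\sum_i p_i\big\|W_i^{(t,0)}-W^{(t)}\big\|^2
=R_t:=\sum_i p_i\sum_{l\in[L]}\sum_{j=r_{i,l}+1}^{r_l}\big(\sigma_{l,j}^{(t)}\big)^2 .
\end{equation}
At $t=0$ both sides are zero.

\subsection{A local step as a preconditioned step}
For adapters $(B,A)$, define the linear operator $P_{B,A}X=BB^\top X+XA^\top A$. Then
\begin{equation}\label{eq:form}
\ip{X}{P_{B,A}Y}=\ip{B^\top X}{B^\top Y}+\ip{XA^\top}{YA^\top}.
\end{equation}
So $P_{B,A}$ is self-adjoint and positive semidefinite, with operator norm at most $\|B\|_2^2+\|A\|_2^2$. It acts on the same space whatever the rank of the adapters. Writing $P_e=P_{B_e,A_e}$ and multiplying the two updates in \eqref{eq:sgd} gives
\begin{equation}\label{eq:step}
W_{e+1}-W_e=-\eta\,P_e\Gh_e+\eta^2\,\Gh_eW_e^\top\Gh_e .
\end{equation}

This identity involves only one stochastic gradient, which resolves Challenge~1. For Challenge~2, we pair \eqref{eq:step} with the global gradient $G=\nabla\Loss(W^{(t)})$. Positivity of $P_e$ yields the descent term $\ip{G}{P_eG}$, and we show that this scalar can decrease only slowly with $e$. Its initial value, averaged over the clients, is at least $\qm\Gamma_t$.

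\section{Theoretical Analysis and Insights}

The following four assumptions are those of \citet{xia}.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient in $W$ of every per-sample loss is $\mu$-Lipschitz.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{as:moments}
For every $i$ and every $W$, a fresh mini-batch $\xi$ satisfies
\[
\Ex_\xi\nabla\Loss_i(W;\xi)=\nabla\Loss_i(W),\qquad
\Ex_\xi\|\nabla\Loss_i(W;\xi)\|^2\le\chi^2,\qquad
\Ex_\xi\|\nabla\Loss_i(W;\xi)\|^4\le\kappa^4 .
\]
\end{assumption}

\begin{assumption}[Client heterogeneity]\label{as:het}
At every $W=BA$, we have $\sum_i p_i\|\nabla\Loss_i(W)-\nabla\Loss(W)\|^2\le\zeta^2$.
\end{assumption}

\begin{assumption}[Bounded adapters]\label{as:bounded}
The global adapters, and the local adapters at steps $e=0,\dots,E-1$, satisfy $\|A\|_2\le M_A$ and $\|B\|_2\le M_B$ in every round.
\end{assumption}

We also keep their constants:
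\begin{align*}
C_1&=M_A^2+M_B^2, & C_2&=\chi M_AM_B\kappa^2+2\mu(M_A^4+M_B^4)\chi^2,\\
C_3&=\chi^2C_1\big(\chi^2+2\mu^2(M_A^4+M_B^4)\big), & C_4&=\mu M_A^2M_B^2\kappa^4 .
\end{align*}
Let $\Delta_0=\Ex\Loss(W^{(0)})-\Loss^\star$. With all sums over $t=0,\dots,T-1$, define
\[
\overline\Gamma=\frac1T\sum_t\Ex\Gamma_t,\qquad
\overline R=\frac1T\sum_t\Ex R_t,\qquad
\overline S_0=\frac\chi T\sum_t\Ex\|\Err^{(t+1)}\|,\qquad
\overline S_1=\overline S_0+\frac{2\mu}T\sum_t\Ex\|\Err^{(t+1)}\|^2 .
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:bounded}, for every $\eta>0$ and all $E,T\ge1$, SeFoRA satisfies, with $\gamma=\eta E$,
\begin{equation}\label{eq:new}
\overline\Gamma\le
\frac{2\Delta_0}{\gamma T\qm}+\frac{2\overline S_0}{\gamma\qm}+\frac{2C_2\gamma}{\qm}
+\frac{4C_4\gamma^3}{E\qm}+\frac{2C_1}{\qm}\big(\mu^2\overline R+\zeta^2\big).
\end{equation}
In particular, it satisfies the bound of \citet[Theorem~1]{xia}:
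\begin{equation}\label{eq:old}
\overline\Gamma\le
\frac{2\Delta_0}{\gamma T\qm}+\frac{2\overline S_1}{\gamma\qm}+\frac{2C_2\gamma}{\qm}
+\frac{2C_3\gamma^2}{\qm^2}+\frac{4C_4\gamma^3}{\qm}+\frac{3C_1}{\qm^2}\big(\mu^2\overline R+\zeta^2\big).
\end{equation}
\end{thm}

Appendix~\ref{app:proofs} contains the proof. Compared with \eqref{eq:old}, the bound \eqref{eq:new} has no $C_3$ term and no squared sketching error. Its $C_4$ term is smaller by a factor $E$, and its truncation and heterogeneity terms are multiplied by $2\qm/3$. Tuning the step size gives the following rate.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $\Delta_0>0$ and $\epsilon\ge0$, and take $\eta=\gamma_T/E$ with $\gamma_T=\sqrt{(\Delta_0/T+\chi\epsilon)/C_2}$. If $\frac1T\sum_t\Ex\|\Err^{(t+1)}\|\le\epsilon$, then
\[
\overline\Gamma\le\frac{4C_2\gamma_T}{\qm}+\frac{4C_4\gamma_T^3}{E\qm}+\frac{2C_1}{\qm}\big(\mu^2\overline R+\zeta^2\big).
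\]
\end{corollary}

This is $\mathcal O(T^{-1/2})$ convergence to a neighborhood of stationarity. \citet{xia} obtain a suitable $\epsilon$ from the sketching bound of \citet{tropp} and an assumption on spectral tails. Theorem~\ref{thm:main} needs neither.

\section{Conclusion}
The convergence theorem for SeFoRA follows from the one-step identity \eqref{eq:step} and the positivity of its preconditioner. The argument treats the sketching error as an arbitrary perturbation. It therefore also covers any other rank-$r_l$ reconstruction that the federator factors through an SVD in the same way. Like the original analysis, it assumes bounded adapters and bounded gradient moments, and it concerns local SGD rather than adaptive optimizers.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Centralized LoRA.}
\citet{zhang} use the first-order effect of a LoRA step on the product to motivate a modified optimizer. \citet{mu} and \citet{wang} prove rates without assuming bounded adapters, by adapting or normalizing the step. Their results do not concern federated aggregation.

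\paragraph{Federated LoRA.}
\citet{guo} analyze personalized LoRA under an additional assumption that bounds the two parts of $\ip{G}{P_{B,A}G}$ from below by multiples of $\|G\|^2$, where $G$ is a client's gradient. We need no such assumption, since the quadratic form is itself our stationarity measure. \citet{khazaei} also expand the product one step at a time. The identity \eqref{eq:step} is thus not new. Our contribution is its use in Lemma~\ref{lem:client}.

\paragraph{Rank-heterogeneous federated LoRA.}
\citet{fang} prove convergence when clients train random subsets of the adapter components. \citet{jeon} analyze a method in which clients keep their adapters between rounds, and they measure stationarity of regularized local objectives. Both algorithms differ from SeFoRA.

\section{Proofs}\label{app:proofs}

Let $\Ex_t$ denote expectation conditional on everything before round $t$. By Jensen's inequality, Assumption~\ref{as:moments} remains true with $\min\{\chi,\kappa\}$ in place of $\chi$, and this replacement does not increase the right side of \eqref{eq:new}. In proving \eqref{eq:new}, we may therefore assume $\chi\le\kappa$.

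Averaging Assumption~\ref{as:smooth} shows that $\nabla\Loss_i$ and $\nabla\Loss$ are $\mu$-Lipschitz. Assumption~\ref{as:moments} and Jensen's inequality give $\|\nabla\Loss\|\le\chi$ everywhere, so $\Loss$ is $\chi$-Lipschitz.

\begin{lem}\label{lem:client}
Let Assumptions~\ref{as:smooth}, \ref{as:moments} and \ref{as:bounded} hold with $\chi\le\kappa$. Fix a round $t$ and a client $i$, and put $G=\nabla\Loss(W^{(t)})$ and $H_e=\nabla\Loss_i(W_e)$. Then
\[
\Ex_t\Big[\ip{G}{W_E-W_0}+\frac\mu2\|W_E-W_0\|^2\Big]
\le-\frac\gamma2\ip{G}{P_0G}+\frac{\gamma C_1}{2}\|H_0-G\|^2+C_2\gamma^2+\frac{2C_4\gamma^4}{E}.
\]
\end{lem}

\begin{proof}
Set $a=\eta C_1\chi$, $b=\eta^2M_AM_B\kappa^2$, and $\nu=M_AM_B\chi^3$. We have $\|G\|\le\chi$. For $e<E$, the operator $P_e$ has norm at most $C_1$, and $\|W_e\|_2\le M_AM_B$.

\emph{The product moves slowly.} By \eqref{eq:step}, $\|W_{e+1}-W_e\|\le\eta C_1\|\Gh_e\|+\eta^2M_AM_B\|\Gh_e\|^2$. Minkowski's inequality gives
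\begin{equation}\label{eq:drift}
\big(\Ex_t\|W_e-W_0\|^2\big)^{1/2}\le e(a+b)\qquad(0\le e\le E).
\end{equation}

\emph{The descent term decreases slowly.} Apply $\|X-\eta Y\|^2\ge\|X\|^2-2\eta\|X\|\|Y\|$ to
\[
B_{e+1}^\top G=B_e^\top G-\eta A_e\Gh_e^\top G
\qquad\text{and}\qquad
GA_{e+1}^\top=GA_e^\top-\eta G\Gh_e^\top B_e .
\]
In both cases $\|X\|\|Y\|\le M_AM_B\chi^2\|\Gh_e\|$, and this has expectation at most $\nu$. By \eqref{eq:form} and induction,
\begin{equation}\label{eq:slow}
\Ex_t\ip{G}{P_eG}\ge\ip{G}{P_0G}-4e\eta\nu\qquad(0\le e<E).
\end{equation}

\emph{Each step makes progress.} For $e<E$, polarization and positivity of $P_e$ give
\begin{equation}\label{eq:polar}
-2\ip{G}{P_eH_0}
=\ip{H_0-G}{P_e(H_0-G)}-\ip{G}{P_eG}-\ip{H_0}{P_eH_0}
\le C_1\|H_0-G\|^2-\ip{G}{P_eG}.
\end{equation}
Therefore
\begin{align*}
\Ex_t\ip{G}{W_{e+1}-W_e}
&\overset{(i)}{\le}-\eta\,\Ex_t\ip{G}{P_eH_e}+\eta^2\nu\\
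&\overset{(ii)}{\le}-\eta\,\Ex_t\ip{G}{P_eH_0}+\mu a\,\Ex_t\|W_e-W_0\|+\eta^2\nu\\
&\overset{(iii)}{\le}-\frac\eta2\ip{G}{P_0G}+\frac{\eta C_1}{2}\|H_0-G\|^2+(2e+1)\eta^2\nu+\mu e(a+b)^2 .
\end{align*}
Here $(i)$ uses \eqref{eq:step}, the fact that $\Gh_e$ has mean $H_e$ given the history that determines $P_e$, and the bound $|\ip{G}{\Gh_eW_e^\top\Gh_e}|\le\chi M_AM_B\|\Gh_e\|^2$. Step $(ii)$ uses $\|P_eG\|\le C_1\chi$ and $\|H_e-H_0\|\le\mu\|W_e-W_0\|$. Step $(iii)$ uses \eqref{eq:polar}, \eqref{eq:slow}, \eqref{eq:drift}, and $a\le a+b$.

Sum over $e<E$, and add the bound $\frac\mu2\Ex_t\|W_E-W_0\|^2\le\frac\mu2E^2(a+b)^2$ from \eqref{eq:drift}. This yields the first two terms of the claim, plus the remainder
\[
\gamma^2\nu+\mu\Big(E^2-\frac E2\Big)(a+b)^2
\le\gamma^2\nu+\mu E^2a^2+2\mu E^3b^2
=\gamma^2\big(\nu+\mu C_1^2\chi^2\big)+\frac{2C_4\gamma^4}{E},
\]
where we used $(a+b)^2\le\big(1+\frac1{2E}\big)(a^2+2Eb^2)$. Finally, $\nu+\mu C_1^2\chi^2\le C_2$, because $\chi\le\kappa$ and $C_1^2\le2(M_A^4+M_B^4)$.
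\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix $t$ and let $G=\nabla\Loss(W^{(t)})$. The $\chi$-Lipschitz property of $\Loss$, its $\mu$-smoothness, and convexity of $\|\cdot\|^2$ give
\begin{equation}\label{eq:descent}
\Loss(W^{(t+1)})\le\Loss(V^{(t+1)})+\chi\|\Err^{(t+1)}\|
\le\Loss(W^{(t)})+\sum_i p_i\Big[\ip{G}{\delta_i^{(t)}}+\frac\mu2\|\delta_i^{(t)}\|^2\Big]+\chi\|\Err^{(t+1)}\|.
\end{equation}
Lemma~\ref{lem:client} bounds the expectation of each bracket. It remains to average its two client-dependent terms. Write $P_{i,0}$ and $H_{i,0}$ for the $P_0$ and $H_0$ of client $i$.

By \eqref{eq:form}, $\ip{G}{P_{i,0}G}$ is a sum of nonnegative contributions, one per layer. In each layer, clients of total weight at least $\qm$ start from the untruncated adapters. Keeping only their contributions and using \eqref{eq:chain},
\begin{equation}\label{eq:cover}
\sum_i p_i\ip{G}{P_{i,0}G}\ge\qm\sum_{l\in[L]}\Big(\big\|(B_l^{(t)})^\top G_l\big\|^2+\big\|G_l(A_l^{(t)})^\top\big\|^2\Big)=\qm\Gamma_t .
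\end{equation}
Next, insert $\nabla\Loss_i(W^{(t)})$ between $H_{i,0}$ and $G$. By smoothness, \eqref{eq:trunc}, and Assumption~\ref{as:het},
\[
\frac12\sum_i p_i\|H_{i,0}-G\|^2
\le\sum_i p_i\Big(\mu^2\big\|W_i^{(t,0)}-W^{(t)}\big\|^2+\big\|\nabla\Loss_i(W^{(t)})-G\big\|^2\Big)
\le\mu^2R_t+\zeta^2 .
\]
Taking $\Ex_t$ in \eqref{eq:descent} now yields
\[
\frac{\gamma\qm}{2}\,\Gamma_t\le\Loss(W^{(t)})-\Ex_t\Loss(W^{(t+1)})+\chi\Ex_t\|\Err^{(t+1)}\|
+C_2\gamma^2+\frac{2C_4\gamma^4}{E}+\gamma C_1(\mu^2R_t+\zeta^2).
\]
Take expectations and sum over $t<T$. The loss differences add up to at most $\Delta_0$, and dividing by $\gamma\qm T/2$ proves \eqref{eq:new}. The bound \eqref{eq:old} follows because $\overline S_0\le\overline S_1$, $C_3\ge0$, $E\ge1$, and $\qm\le1$.
\end{proof}

\begin{remark}
If Assumption~\ref{as:bounded} also holds at $e=E$, the fourth moment is unnecessary. Indeed, the identity $W_{e+1}-W_e=(B_{e+1}-B_e)A_e+B_{e+1}(A_{e+1}-A_e)$ then gives $\|W_{e+1}-W_e\|\le\eta C_1\|\Gh_e\|$, so \eqref{eq:drift} holds with $b=0$. Thus \eqref{eq:new} holds without its $C_4$ term and with $M_AM_B\chi^3+\mu C_1^2\chi^2$ in place of $C_2$.
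\end{remark}

\subsection{Proof of Corollary~\ref{cor:rate}}
\begin{proof}
Since $\overline S_0\le\chi\epsilon$, the first two terms of \eqref{eq:new} add up to at most $2(\Delta_0/T+\chi\epsilon)/(\gamma_T\qm)=2C_2\gamma_T/\qm$.
\end{proof}

\end{document}
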